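# Distributed Critics Over Changing Directed Graphs With Unknown Out-Degrees: A Square-Root Penalty for Short Messages

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dai, Yu, Wang, and Baldi extended distributed actor–critic learning to fixed directed graphs with unknown out-degrees, and to changing directed graphs with known out-degrees. This article shows that combining the two relaxations has a polynomial price when messages are short. Suppose that $N$ agents broadcast $b\ge 8\log_2N$ bits per round and must find the $K$-dimensional critic of a given policy to accuracy $\varepsilon\le(2N)^{-2}$. Let $L=K\log_2(1/\varepsilon)$. If the graph changes and out-degrees are unknown, every protocol, including randomized and nonlinearly coded ones, needs $\Omega\big(\frac Lb\sqrt{N/(b\log N)}\big)$ rounds in the worst case. This holds however large $L$ is, on relay networks that have diameter at most two in every round. On relay networks, $O(L/b)$ rounds plus a startup time suffice if either the graph is fixed or the out-degrees are known. A coded protocol matches the lower bound on these networks within a factor $O(\log N)$ when $L\ge bN^2$.**

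***Index Terms*—Communication complexity, directed graph, distributed actor–critic (AC) algorithm, multiagent reinforcement learning (MARL), row stochastic weights.**

## I. Introduction

In reinforcement learning, a policy is improved using estimates of the rewards it will earn [1]. In cooperative multiagent reinforcement learning (MARL), the relevant reward is an average over a team, of which each agent sees only one term. The critic of a distributed actor–critic (AC) method must therefore be assembled by communication.

Zhang *et al.* [2] did this with weights that are doubly stochastic in expectation. Dai *et al.* [3] gave two algorithms for directed graphs. The first uses row stochastic weights, so no agent needs its out-degree. It requires a fixed graph and, following [4], attaches an $N$-dimensional eigenvector estimate to each message. The second uses push-sum [5] and allows the graph to change, but each sender must know its current out-degree. Liang *et al.* [6] recently obtained exact averaging in the remaining case, with a changing graph and unknown out-degrees. Their messages also carry $N$ additional numbers.

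On a fixed graph such long messages are avoidable, because the agents can learn the graph once and then aggregate along a tree. The question studied here is whether the cost of unknown out-degrees can likewise be paid only once when the graph keeps changing.

Earlier lower bounds do not answer it. Hendrickx and Tsitsiklis [7] proved an impossibility result for deterministic anonymous agents, whereas the agents here have labels. The closest work is by Kuhn and Oshman [8]. They showed that counting the nodes of a fixed directed network of diameter two takes $\Omega(N/b)$ rounds, because receivers cannot cheaply determine which senders they have in common. We use the same double-counting obstacle. Their bound, however, does not grow with the length of the inputs.

For long inputs, summation on fixed networks has been studied through cut-set bounds [9], [10]. For changing networks, the polynomial dissemination bounds of [11], [12] apply only to token forwarding, and network coding can beat token forwarding [13]. We know of no earlier polynomial gap between the summation throughputs of fixed and changing strongly connected networks that holds against arbitrary codes.

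The contributions are as follows, with $b$, $\varepsilon$, and $L$ as in the abstract.

1) With changing graphs and unknown out-degrees, evaluating a given policy takes $\Omega\big(\frac Lb\sqrt{N/(b\log N)}\big)$ rounds. The penalty multiplies $L/b$, so it cannot be amortized. Reducing it to a polylogarithmic factor requires messages of $N/\mathrm{polylog}(N)$ bits.
2) The hard instances are relay networks, defined in Section III. On these networks, either hypothesis of [3] removes the penalty.
3) For every relay network, a randomized protocol takes $O\big((L/b+N^2)(1+\sqrt{N\log N/b})\big)$ rounds. The exponent $1/2$ is thus exact for this class. No matching upper bound is claimed for general graph sequences.

Section II collects preliminaries, and Section III states the problem. Section IV describes the protocols, and Section V proves the bounds. Section VI works out two cases, and Section VII concludes.

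We write $[T]=\{1,\dots,T\}$ and $z_+=\max\{z,0\}$. Entropy $H$ and mutual information $I$ are in nats. The relative entropy between Bernoulli laws with means $u$ and $v$ is $\mathrm{kl}(u\|v)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## II. Preliminaries

### A. Directed Graphs

The agents are $1,\dots,N$, with $N\ge2$. An edge from $j$ to $i$ in the graph $\mathcal G_t$ means that $i$ *hears* $j$ in round $t$. Self-loops are ignored, and $d_j(t)$ is the out-degree of $j$. Every graph in this article is strongly connected, which implies the uniform strong connectivity required in [3].

### B. The Linear Critic

Fix a policy $\pi_\theta$. All agents observe the state–action pair $(s_t,a_t)$ and its feature vector $\phi_t\in\mathbb R^K$. Only agent $i$ observes the reward $r^i_{t+1}$. For a reward sequence $r$, the critic recursion is

$$
\begin{aligned}
\mu_{t+1}&=(1-\beta_t)\mu_t+\beta_tr_{t+1},\\
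w_{t+1}&=w_t+\beta_t\big(r_{t+1}-\mu_t+(\phi_{t+1}-\phi_t)^\top w_t\big)\phi_t .
\end{aligned}\tag{1}
$$

The centralized critic uses the team average $\bar r$. Under the assumptions of [3, Th. 1], the target is the unique solution $w_\theta$ of

$$
\Phi^\top D_\theta\big(\bar R-J(\theta)\mathbf 1+P^\theta\Phi w-\Phi w\big)=0. \tag{2}
$$

Here $\Phi$ is the feature matrix, $P^\theta$ is the state–action transition matrix, and $D_\theta$ is the diagonal matrix of its stationary law. The vector $\bar R$ is the expected team reward, and $J(\theta)$ is its stationary mean.

## III. Problem Setup

In each round, every agent broadcasts $b$ bits. It then receives the separate messages of its in-neighbors, together with their labels. A message may be any function of the agent's input, of what it has received, and of shared random bits. Memory and computation are unlimited. Unless stated otherwise, agents are not told their out-degrees. The model includes every finite-precision method whose row stochastic weights are chosen by the receivers.

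In the *averaging problem*, agent $i$ holds $x^i\in[0,1]^K$, and the target is $\bar x=\frac1N\sum_ix^i$. A $T$-round protocol is *$\varepsilon$-accurate* on a class of graph sequences if, for every input and every sequence in the class, with probability at least $2/3$ all agents output $\bar x$ within $\varepsilon$ in the maximum norm. We set $L=K\log_2(1/\varepsilon)$.

*Lemma 1:* Policy evaluation and averaging are related as follows.

1) If every agent runs (1) on its own rewards from common initial values, the average of the local iterates equals the centralized iterate at all times.
2) For any $x^1,\dots,x^N\in[0,1]^K$, there is a MARL problem satisfying [3, Assumptions 1, 4, and 5] with $w_\theta=\bar x$, in which $x^i$ affects only the reward of agent $i$.

*Proof:* Part 1 holds because (1) is linear in $(\mu,w,r)$ with coefficients common to all agents.

For part 2, take states $0,\dots,K$, binary local actions, and soft-max policies. Draw each next state uniformly. Let $\phi(0,a)=0$, let $\phi(s,a)$ be the $s$th unit vector for $s\ge1$, and let agent $i$ receive the reward $\phi(s,a)^\top x^i$. The chain is irreducible and aperiodic, $\Phi$ has full column rank, and $\Phi v\ne\mathbf 1$ for all $v$. Since $\bar R=\Phi\bar x$ and $P^\theta\Phi\bar x=J(\theta)\mathbf 1$, the vector $\bar x$ solves (2). ∎

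By part 1, one averaging recovers the centralized critic, provided that the local critics lie in a known box, which we rescale to $[0,1]^K$. In part 2, the trajectory is independent of the inputs and can be treated as shared randomness. A lower bound for averaging therefore applies to policy evaluation, even with unlimited samples. As in the critic statements of [3], actions follow the given policy and are not used for signaling.

We use the following class of graph sequences.

*Assumption 1 (Relay network):* For a known $M$ with $1\le M<N$, agents $1,\dots,M$ are *relays* and the others are *sources*. In every round:

1) consecutive relays hear each other;
2) each source is heard by at least one relay and by no other source;
3) each source hears at least one relay.

Subject to these conditions, the edges may change arbitrarily.

## IV. Distributed Averaging Algorithms

In this section, $b\ge8\log_2N$ and $\varepsilon\le(2N)^{-2}$. Each agent truncates each coordinate to $\lceil\log_N(1/\varepsilon)\rceil$ digits in base $N$, with error at most $\varepsilon$. It then suffices to sum each digit over the agents.

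Let $\mathbb F$ be a field of prime order between $8N^3$ and $16N^3$. Digit sums do not overflow in $\mathbb F$, and an element of $\mathbb F$ takes at most $8\log_2N$ bits. A message therefore holds a *packet* of $m=\lfloor b/(8\log_2N)\rfloor$ elements. Each agent has $P=O(1+L/b)$ packets to be summed.

### A. Fixed Topology or Known Out-Degrees

These two cases need only standard pipelining.

Suppose that the graph is fixed and strongly connected. The agents learn it by flooding one bit for each ordered pair of agents, which takes $O(N^3)$ rounds. They add the packets along a spanning tree directed toward agent 1, and return the result along a tree directed away from it. Each tree operation takes $P+O(N)$ rounds. The total is $O(L/b+N^3)$.

Suppose instead that Assumption 1 holds and out-degrees are known. In round $t\le P$, source $j$ sends its $t$th packet divided by $d_j(t)$ in $\mathbb F$. This is the weight rule of [3, eq. (9)]. Each relay adds what it hears from the sources to its own $t$th packet, so every packet is counted with total weight one. The relays sum along their path, return the result along it, and announce it in unison. The total is $O(L/b+N)$.

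### B. Changing Topologies and Unknown Out-Degrees

Let Assumption 1 hold, and set

$$
k=N^2,\qquad c=\big\lceil\sqrt{N/m}\,\big\rceil,\qquad h=\lceil24\ln N\rceil .
$$

Packets are processed in blocks of $k$. Agent $j$ regards its block as the coefficients of a polynomial $g_j$ of degree less than $k$, with values in $\mathbb F^m$. Its values at $1,\dots,4ck$ form a Reed–Solomon codeword [14]. An *interval* is a set of consecutive relays, and it hears whatever one of its members hears.

**Algorithm 1** Summation of One Block

1. *Transmit.* In round $\tau\in[4ck]$, each source $j$ sends $g_j(\tau)$.
2. *Sample.* Draw $2ch$ independent uniform points of $[4ck]$ from the shared randomness. Each relay tells all relays which sampled points it heard from each source. An interval is *heavy* for $j$ if it heard at least $h$ of the draws from $j$.
3. *Assign.* By a common rule, choose a heavy interval for each source so that each link of the relay path lies in at most $6N/c$ chosen intervals.
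4. *Select.* For each source $j$, pass a list with $k$ slots from left to right through its interval. Each relay fills the first empty slots with points that it heard from $j$ and that are not yet listed. Return the list from right to left. If some list is not full, notify all relays and go back to step 2.
5. *Sum.* Let $\ell_{j,\tau}$ be the Lagrange basis polynomials of the list for $j$. Each relay adds to its own polynomial the term $g_j(\tau)\ell_{j,\tau}$ for every pair $(j,\tau)$ that it entered. The relays sum the results along their path, return the sum along it, and announce it in unison.

*Remark 1:* A larger redundancy $c$ lengthens step 1. It also gives each source more intervals to choose from, which spreads out the traffic of step 4. The square root balances these two costs.

## V. Theoretical Results

### A. Lower Bound for All Protocols

We first describe the hard distribution. Let $b\ge\log_2N$ and, until Theorem 1, suppose that $N\ge256\,b\ln N$. Set

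$$
M=\Big\lceil\tfrac12\sqrt{N\ln N/b}\,\Big\rceil,\qquad \rho=\frac{2\ln N}{M}.
$$

Then

$$
8\ln N\le M\le\sqrt{N\ln N/b}\le\sqrt N,\qquad \frac4N\le\rho\le\frac14,\qquad \frac M\rho\le N. \tag{3}
$$

Every agent hears every relay in every round. For each source $j$ and relay $r$, form a set $E^j_r\subseteq[T]$ by including each round with probability $\rho$, independently over $(j,r,t)$. Relay $r$ hears $j$ in the rounds of $E^j_r$. In a round that belongs to none of $E^j_1,\dots,E^j_M$, relay 1 hears $j$. We call this a *forced reception*. Every resulting sequence satisfies Assumption 1, and every graph has diameter at most two.

The relays have input zero. The source inputs are independent of each other and of the graphs, and are uniform on $\{0,\frac1{q-1},\dots,1\}^K$ for an integer $q\ge2$. Write $x$ for all inputs and $x^{-j}$ for all except $x^j$. Write $E^j=(E^j_r)_r$, let $E^{<j}$ collect these families for the sources preceding $j$, and let $E$ collect all of them.

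Fix a deterministic $T$-round protocol. Let $\Lambda$ record, for each source and round, the source's message if the reception was forced and a blank otherwise. The *transcript* $\Pi$ consists of $\Lambda$ and all relay messages.

An entry of $\Lambda$ is nonblank with probability $p=(1-\rho)^M\le N^{-2}$. Its entropy is at most $p\ln(e/p)+pb\le4b/N^2$. By (3),

$$
H(\Lambda)\le\frac{4bT}N\le\rho bT,\qquad H(\Pi)\le MbT\ln2+\rho bT\le MbT. \tag{4}
$$

We will show that a transcript cannot reveal much about a source's input without also revealing who heard that source. The chain rule then adds these costs over the sources. This use of information cost, and the product form of transcript probabilities, follow Bar-Yossef *et al.* [15].

The main additional step is to rearrange the receptions so that all relays hear nearly the same few rounds. The next lemma does so. It is a sequential coupling in the style of Marton [16], and its use of a slightly denser random set is related to the spread method of [17].

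*Lemma 2:* Let $0<\rho\le1/4$. Let $E_1,\dots,E_M$ be random subsets of $[T]$, each of which contains every element independently with probability $\rho$. Let $Y$ be a finite-valued random variable, and put $\delta=\sum_rI(Y;E_r)$. Then there are random sets $E'=(E'_1,\dots,E'_M)$ such that $(Y,E'_r)$ has the law of $(Y,E_r)$ for each $r$, and

$$
\mathbb E\Big|\bigcup_rE'_r\Big|\le2\rho T+4\delta,\qquad I(Y;E')\le2\rho T+\Big(8+4\ln\frac M\rho\Big)\delta. \tag{5}
$$

*Proof:* The second derivative of $u\mapsto\mathrm{kl}(u\|\rho)$ is at least $1/u$. Hence $\mathrm{kl}(u\|\rho)\ge(u-\rho)^2/(2\max\{u,\rho\})$. This is at least $(u-\rho)^2/(4\rho)$ for $u\le2\rho$, and at least $(u-\rho)/4$ for $u\ge2\rho$. Together with $\mathrm{kl}(a\|\frac12)\le(2a-1)^2$, this gives

$$
(u-2\rho)_+\le4\,\mathrm{kl}(u\|\rho),\qquad 2\rho\,\mathrm{kl}\Big(\min\Big\{1,\frac u{2\rho}\Big\}\Big\|\frac12\Big)\le8\,\mathrm{kl}(u\|\rho). \tag{6}
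$$

Given $Y$, construct the sets one round at a time. Let $u_{r,t}$ be the conditional probability that $t\in E_r$ given $Y$ and $E_r\cap[t-1]$, evaluated at the already constructed set $E'_r\cap[t-1]$. Draw a fresh Bernoulli variable $Z_t$ with mean $2\rho$, common to all $r$. Independently over $r$, put $t$ in $E'_r$ with probability

$$
\min\Big\{1,\frac{u_{r,t}}{2\rho}\Big\}\ \text{ if }Z_t=1,\qquad \frac{(u_{r,t}-2\rho)_+}{1-2\rho}\ \text{ if }Z_t=0.
$$

The average of this probability over $Z_t$ is $u_{r,t}$. Thus $(Y,E'_r)$ has the required law, and the chain rule gives

$$
\sum_{r,t}\mathbb E\,\mathrm{kl}(u_{r,t}\|\rho)=\delta. \tag{7}
$$

A round lies in the union only if $Z_t=1$ or some set includes it while $Z_t=0$. The expected size of the union is therefore at most $2\rho T+\sum_{r,t}\mathbb E(u_{r,t}-2\rho)_+$. By (6) and (7), the first bound in (5) follows.

For the second bound, let $\eta=\rho/M$. Define a reference law for $(Z,E')$ in which $Z$ is as above, and each inclusion occurs independently with probability $1/2$ if $Z_t=1$ and $\eta$ if $Z_t=0$. This law does not depend on $Y$. By fact A1 of the Appendix, $I(Y;E')\le I(Y;Z,E')$ is at most the expected relative entropy of the conditional law of $(Z,E')$ given $Y$ from the reference law.

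Expand this relative entropy by the chain rule, and use $\mathrm{kl}(a\|\eta)\le a\ln(1/\eta)+2\eta$. The pair $(r,t)$ contributes at most the expectation of

$$
2\rho\,\mathrm{kl}\Big(\min\Big\{1,\frac{u_{r,t}}{2\rho}\Big\}\Big\|\frac12\Big)+(u_{r,t}-2\rho)_+\ln\frac1\eta+2\eta .
$$

Summing and applying (6) and (7) completes the proof. ∎

*Lemma 3:* Under the hard distribution, every deterministic protocol and every source $j$ satisfy

$$
I(x^j;\Pi\mid x^{-j},E^{<j})\le5\rho bT+16b\,I(E^j;\Pi\mid x,E^{<j}). \tag{8}
$$

*Proof:* Fix a value of $(x^{-j},E^{<j})$. All probabilities and entropies are conditional on it until the last step. Let $U_r=(E^i_r)_{i>j}$. The variables $x^j,E^j_1,\dots,E^j_M,U_1,\dots,U_M$ are mutually independent.

*Step 1 (Replaying a relay).* A source hears only relays. Its message in round $t$ is therefore determined by its input and the relay messages of earlier rounds. For a candidate transcript $\pi$ and a set $e\subseteq[T]$, let $v(x^j,\pi,e)$ be the sequence that contains these messages of source $j$ in the rounds of $e$, and blanks elsewhere.

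Given $\pi$, $U_r$, and an arbitrary sequence $v$ of messages and blanks, we can replay relay $r$ as follows.

- From source $j$ it receives $v$.
- From the other relays it receives the messages recorded in $\pi$.
- From any other source $i$ it receives, in the rounds of $E^i_r$, the messages determined by $x^i$ and $\pi$.
- Relay 1 also receives the forced receptions recorded in $\pi$, which take precedence in case of conflict.

Let $f_r(\pi,v)$ be the probability, over $U_r$, that the replayed relay sends exactly the messages that $\pi$ attributes to it.

Fix a value $\lambda$ of $\Lambda$, arbitrary sequences $v_1,\dots,v_M$, and all the $U_r$. By induction on the round, exactly one transcript with forced part $\lambda$ passes all $M$ replays. The $U_r$ are independent, so $\prod_rf_r(\pi,v_r)$ sums to one over the transcripts with forced part $\lambda$. Writing $\lambda(\pi)$ for the forced part of $\pi$, it follows that

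$$
W(\pi\mid v_1,\dots,v_M)=\mathbb P\big(\Lambda=\lambda(\pi)\big)\prod_rf_r(\pi,v_r)
$$

is a probability distribution on transcripts for every $(v_1,\dots,v_M)$.

The true transcript passes all the replays, and hence

$$
\mathbb P(\Pi=\pi\mid x^j,E^j)\le\prod_rf_r\big(\pi,v(x^j,\pi,E^j_r)\big).
$$

Evaluate this at $\pi=\Pi$ and take expected logarithms. With $V_r=v(x^j,\Pi,E^j_r)$, we obtain

$$
-\sum_r\mathbb E\ln f_r(\Pi,V_r)\le H(\Pi\mid x^j,E^j)\le H(\Pi\mid x^j). \tag{9}
$$

*Step 2 (Rearranging the receptions).* Apply Lemma 2 to $Y=(x^j,\Pi)$ and the sets $E^j_r$. These sets are independent of each other and of $x^j$, so fact A2 gives $\delta\le I(E^j;\Pi\mid x^j)$.

Put $V'_r=v(x^j,\Pi,E'_r)$ and $V'=(V'_r)_r$. The $r$th term on the left of (9) depends only on the law of $(Y,E^j_r)$. It is therefore unchanged when $V_r$ is replaced by $V'_r$. By fact A1 and (9),

$$
H(\Pi\mid V')\le-\mathbb E\ln W(\Pi\mid V')\le H(\Lambda)+H(\Pi\mid x^j).
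$$

Subtracting both sides from $H(\Pi)$ gives

$$
I(x^j;\Pi)\le H(\Lambda)+I(\Pi;V'). \tag{10}
$$

The sets $E'$ need not describe an admissible network, since no correctness property of the protocol has been used.

*Step 3 (Counting).* The variable $V'$ determines $E'$. Given $E'$, it is specified by one $b$-bit message for each round in $\bigcup_rE'_r$. By (3), $\ln(M/\rho)\le\ln N\le b$. Hence (5) gives

$$
I(\Pi;V')\le I(Y;E')+b\,\mathbb E\Big|\bigcup_rE'_r\Big|\le4\rho bT+16b\,\delta .
$$

Insert this in (10) and average over $(x^{-j},E^{<j})$. The averaged conditional entropy of $\Lambda$ is at most $\rho bT$ by (4), which proves (8). ∎

We can now prove the main result.

*Theorem 1:* Let $N\ge2$, $K\ge1$, $b\ge\log_2N$, $0<\varepsilon<1/(2N)$, and $q=\lceil1/(2N\varepsilon)\rceil$. There is an $M$, depending only on $N$ and $b$, with the following property. If a $T$-round protocol without out-degree information is $\varepsilon$-accurate on the relay networks with $M$ relays and diameter at most two, then

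$$
T\ge\frac{\frac23K\ln q-\ln2}{b}\,\max\Big\{1,\frac1{52}\sqrt{\frac N{b\ln N}}\Big\}. \tag{11}
$$

In particular, for $\varepsilon\le(2N)^{-2}$,

$$
T=\Omega\Big(\frac Lb\Big(1+\sqrt{\frac N{b\log N}}\Big)\Big). \tag{12}
$$

The same worst-case bounds hold for computing the critic $w_\theta$ of a given policy to accuracy $\varepsilon$.

*Proof:* If $N\ge256\,b\ln N$, use the hard distribution. Otherwise, use the same input law with $M=1$. By averaging, we may fix the shared randomness so that the resulting deterministic protocol errs with probability at most $1/3$.

Changing $x^j$ alone moves some coordinate of $\bar x$ by at least $1/(N(q-1))>2\varepsilon$. Thus $x^{-j}$ and a correct output determine $x^j$. Put $F=\frac23K\ln q-\ln2$.

Given $x^{-j}$ and the graphs, the output of relay 1 is a function of the $T$ messages of source $j$. Fano's inequality (fact A3) gives $F\le bT$. This proves (11) when $N<256\,b\ln N$, because the maximum then equals one.

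Now let $N\ge256\,b\ln N$. There are $n\ge N/2$ sources. The output of any source other than $j$ is a function of $x^{-j}$ and $\Pi$. Fano's inequality therefore gives $F\le I(x^j;\Pi\mid x^{-j},E^{<j})$. By the chain rule and (4),

$$
\sum_jI(E^j;\Pi\mid x,E^{<j})=I(E;\Pi\mid x)\le H(\Pi)\le MbT.
$$

Averaging (8) over the sources, and using the definition of $M$ and (3), we get

$$
F\le5\rho bT+\frac{16Mb^2T}{n}\le bT\Big(\frac{10\ln N}M+\frac{32Mb}N\Big)\le52\,bT\sqrt{\frac{b\ln N}N}.
$$

Together with $F\le bT$, this proves (11).

If $\varepsilon\le(2N)^{-2}$, then $q\ge\varepsilon^{-1/2}$ and $L\ge4$. Hence $F\ge(L/3-1)\ln2\ge(L\ln2)/12$, which gives (12). The statement about $w_\theta$ follows from Lemma 1. ∎

*Remark 2:* Unknown out-degrees are used in Lemma 3, where the messages of source $j$ depend only on $(x^j,\Pi)$. A source that divides by $d_j(t)$ makes its message depend on the receptions of all relays at once. The sets $E^j_r$ can then no longer be rearranged separately.

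### B. Performance of Algorithm 1

*Lemma 4:* Under Assumption 1, the assignment in step 3 always exists. Each execution of steps 2–4 fills all lists with probability at least $1/2$.

*Proof:* If a single relay is heavy for source $j$, assign that relay to $j$. It uses no link.

Otherwise, scan the path from the left and close an interval as soon as it becomes heavy for $j$. Each closed interval hears fewer than $2h$ draws, and the remainder hears fewer than $h$. All $2ch$ draws are heard somewhere, so there are at least $c$ disjoint heavy intervals.

Choose one of them uniformly, independently for each such source. The load of any link has mean at most $N/c$. Since $c\le2\sqrt N$, we have $6N/c\ge3\sqrt N>\log_2N$. By fact A4 and a union bound over the links, some choice has all loads at most $6N/c$. The relays hold the same sample data, so they can all select the first such choice.

A list remains incomplete only if a heavy interval heard fewer than $k$ distinct points from its source. An interval that heard fewer than $k$ points hears at most $2ch\cdot k/(4ck)=h/2$ draws in expectation. By fact A4, it is heavy with probability at most $e^{-h/6}\le N^{-4}$. There are at most $N^3$ source–interval pairs, so the failure probability is at most $1/N\le1/2$. ∎

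*Theorem 2:* Let $b\ge8\log_2N$ and $\varepsilon\le(2N)^{-2}$. For every $M$, there is a protocol without out-degree information that is $\varepsilon$-accurate on all relay networks with $M$ relays and takes

$$
T=O\Big(\Big(\frac Lb+N^2\Big)\Big(1+\sqrt{\frac{N\log N}b}\Big)\Big) \tag{13}
$$

rounds. For $L\ge bN^2$, this is within a factor $O(\log N)$ of (12).

*Proof:* When the lists are full, $g_j=\sum_\tau g_j(\tau)\ell_{j,\tau}$, where $\tau$ ranges over the list for $j$. Each listed point was entered by exactly one relay, which knows both $g_j(\tau)$ and the final list. Step 5 therefore computes $\sum_jg_j$ exactly.

Step 1 takes $4ck$ rounds. In step 2, each relay has at most $2chN$ bits to report, which fill $O(cN)$ messages. Pipelining these along the path, for one relay after another, takes $O(cN^2)=O(ck)$ rounds. Step 3 needs no communication.

For step 4, color the chosen intervals greedily from left to right. At most $6N/c$ colors suffice to make intervals of the same color link-disjoint. Process one color at a time, encoding an empty slot by $0\in\mathbb F$. Filled slots precede empty ones, so a relay has seen every earlier entry before it must fill a slot. It can thus forward a list packet by packet, with a delay of one round. Including $O(N)$ rounds to report a failure, step 4 takes

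$$
O\Big(\frac Nc\Big(\frac km+N\Big)\Big)=O(ck)
$$

rounds, because $N/m\le c^2$. Step 5 takes $O(k+N)$ rounds, and its announcement tells the sources when to begin the next block.

By Lemma 4, a block takes $O(ck)$ rounds in expectation. There are $\lceil P/k\rceil$ blocks, and $c=O(1+\sqrt{N\log N/b})$. The expected total therefore satisfies (13). Stopping at three times this bound gives error probability at most $1/3$, by Markov's inequality. ∎

## VI. Case Study

The two cases below are consequences of the theorems and involve no simulation.

### A. Messages of Logarithmic Length

Take $b=\lceil8\log_2N\rceil$, $\varepsilon\le(2N)^{-2}$, and $L\ge bN^3$. The ratio $bT/L$ is the bandwidth that an agent spends per bit of the critic. Its optimal worst-case value on relay networks is as follows.

| | Out-degrees known | Out-degrees unknown |
|---|---|---|
| Fixed topology | $\Theta(1)$ | $\Theta(1)$ |
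| Changing topologies | $\Theta(1)$ | $\Omega(\sqrt N/\log N)$ and $O(\sqrt N)$ |

The two algorithms of [3] operate under the conditions of the off-diagonal entries.

### B. Keeping Pace With the Centralized Critic

Suppose that the agents want to run the centralized recursion themselves. To do so, they seek the team-average rewards of $K\ge N^3$ consecutive steps, with rewards in $[0,1]$ and accuracy $(2N)^{-2}$, within $O(K)$ rounds. Here $L=\Theta(K\log N)$.

On relay networks, $b=O(\log N)$ suffices if the graph is fixed or the out-degrees are known. Otherwise, Theorem 1 requires $b=\Omega((N\log N)^{1/3})$ in the worst case, and Theorem 2 shows that $b=O(N^{1/3}\log N)$ suffices.

## VII. Conclusion

The two relaxations in [3] cannot be combined at constant overhead when messages are short. With changing topologies and unknown out-degrees, accurate policy evaluation loses a factor $\Omega(\sqrt{N/(b\log N)})$ in throughput, whatever code is used and however long the computation runs. On relay networks, this factor is correct up to $O(\log N)$. It remains open whether other strongly connected sequences force a larger loss, and whether an analogous bound holds for learning the actor.

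## Appendix: Standard Inequalities

Facts A1–A3 concern finite-valued random variables and also hold conditionally; see [18]. Fact A4 is the Chernoff bound; see [19].

**A1.** For any distribution $Q$, $I(Y;X)\le\mathbb E\,D(P_{X|Y}\|Q)$, where $D$ is relative entropy. For any probability kernel $W$, $H(X\mid Y)\le-\mathbb E\ln W(X\mid Y)$.

**A2.** If $X_1,\dots,X_M$ are independent, then $\sum_rI(X_r;Y)\le I(X_1,\dots,X_M;Y)$.

**A3.** If $X$ is uniform on a set of size $S$ and a function of $Y$ equals $X$ with probability at least $2/3$, then $I(X;Y)\ge\frac23\ln S-\ln2$.

**A4.** If $X$ is a sum of independent indicators with $\mathbb EX\le\mu$, then $\mathbb P(X\ge2\mu)\le e^{-\mu/3}$ and $\mathbb P(X\ge6\mu)\le2^{-6\mu}$.
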